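# Combining a survey with a census when selection may depend on the unsampled units

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider designs under which the selection of any set of units is independent of the values of those units, but may depend on the values of the others. Chaudhuri, Handcock and Rendall mention this condition as a weaker substitute for ignorability. We ask what it implies when the survey is combined with a census of the same finite population. For the inclusion probabilities of stratified Poisson sampling, we find all possible joint limit laws of the survey and census errors. If the condition holds throughout a log-linear model, the usual dependence is forced along the sufficient statistics and the remaining dependence is arbitrary. This gives the exact range of the asymptotic variance of the composite empirical likelihood estimator, and a necessary and sufficient condition for its limit law to be the usual one. If the condition holds only at the true distribution, the finite population correction $1-f$ can be any number between $(1-\sqrt f)^2$ and $(1+\sqrt f)^2$. For this case we derive the local asymptotic minimax bound. With equal probabilities, the census lowers the bound if and only if its $R^2$ exceeds the sampling fraction $f$. We also find the sharp fraction above which the sample and the census table can determine every unsampled value.

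## 1. Introduction

Census and registration figures are often used to sharpen estimates from a sample survey (Imbens and Lancaster, 1994; Chaudhuri, Handcock and Rendall, 2008). They are usually treated as exact moments of a superpopulation. In fact they describe one finite population, often the one from which the sample was drawn. The error of the combined estimator therefore depends on how the survey error and the census error vary together.

Standard theory settles this by assuming that the design is ignorable: given the design variables, selection is independent of all other values in the population (Sugden and Smith, 1984). Limit theorems in this framework are given by Rubin-Bleuer and Schiopu Kratina (2005), Boistard, Lopuhaä and Ruiz-Gazen (2017) and Han and Wellner (2021). Chiba and Morikawa (2026) study efficiency under non-informative designs. Bonnéry, Breidt and Coquet (2018) allow informative selection and study estimators computed from the sample.

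Chaudhuri, Handcock and Rendall (2022), henceforth CHR, construct a composite empirical likelihood (CE) estimator from the sample likelihood of Pfeffermann, Krieger and Rinott (1998). Ignorability is their Assumption 2. They point out that their likelihood needs only a weaker Assumption 2′, under which the selection of each set of units is independent of the values in that set. They regard designs satisfying 2′ but not 2 as exceptional and exclude them. We ask what such designs can do to the combination of survey and population level information.

Some neighbouring facts are known. Observed data cannot establish that a missingness mechanism is ignorable (Molenberghs et al., 2008; Berrett and Samworth, 2023). There the law of the complete data changes along with the mechanism, whereas here it is fixed and i.i.d. Chen (2026) shows that low order inclusion probabilities do not determine asymptotic normality, whereas here the inclusion probabilities of all orders are fixed. Closest to our variance calculations is the work of Cocci and Plagborg-Møller (2021). They take the correlations between empirical moments to be unknown, and derive worst case standard errors and weights. We determine which dependence a sampling design can actually produce, and we prove a lower bound that covers all estimators.

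In Section 2 we specify the model and characterize Assumption 2′. Section 3 contains the main result, a description of all joint laws of the survey and the census. We apply it to the CE estimator in Section 4 and derive the minimax bound in Section 5. Section 6 shows that the sample can reveal the entire population. The hazard model of CHR is examined in Section 7. Proofs are in the Appendix.

## 2. Model and Design Specification

### 2.1. Model specification

The population $\mathcal P=\{1,\dots,N\}$ carries i.i.d. records $W_i=(D_i,X_i,Y_i)$ with law $F^0$. The design variable $D$ takes finitely many values, called strata, each with positive probability. The analyst's variables $V_i$ are a function of $W_i$. Expectations are under $F^0$ unless indicated otherwise, and $\|\phi\|^2=E\phi(W)^2$.

We embed $F^0$ in the log-linear model
$$dF_\eta\propto \exp\{\eta^Tt(w)\}\,dF^0(w),\tag{2.1}$$
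where $\eta$ ranges over a neighbourhood of zero. The vector $t$ is bounded and integer valued, and it includes the stratum indicators. Let $T$ be the linear span of its components, let $\Pi$ be the orthogonal projection onto $T$ in $L^2(F^0)$, and put $\tau=\sum_{i\in\mathcal P}t(W_i)$.

### 2.2. Design specification

A design is a conditional distribution of the sample $\mathcal S\subseteq\mathcal P$ given $W_{\mathcal P}$. Let $I_i$ indicate that $i\in\mathcal S$. We fix probabilities $\pi(d)\in(0,1)$ and write $\pi=\pi(D)$, $\pi_i=\pi(D_i)$ and $\pi_S=\prod_{i\in S}\pi_i$. With these inclusion probabilities, the two assumptions of CHR take the following form. We keep their numbering.

**Assumption 2: Independence of all values.** For all $S\subseteq\mathcal P$,
$$\Pr(S\subseteq\mathcal S\mid W_{\mathcal P})=\pi_S .$$

**Assumption 2′: Independence of the selected values.** For all $S\subseteq\mathcal P$,
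$$\Pr(S\subseteq\mathcal S\mid D_{\mathcal P},W_S)=\pi_S .$$

Only Poisson sampling satisfies Assumption 2. We call the distributions it produces *nominal*. Let $O=(D_{\mathcal P},\mathcal S,W_{\mathcal S})$ denote the frame together with the survey data.

**Lemma 2.1.** *Assumption 2′ holds if and only if $O$ has its nominal law.*

Thus no analysis of the survey can distinguish the two assumptions, even if $F^0$ is known. They are nevertheless different. Suppose that $N\ge2$ and that $Y$ is continuous. Draw a first phase Poisson sample with probabilities $\sqrt{\pi_i}$, and then retain its units independently with probabilities $\sqrt{\pi_i}$. As the random number driving the second phase, use the probability integral transform of $Y_j$ given $D_j$, where $j$ is the first unit left out of the first phase. If no unit was left out, use an external random number. This design satisfies 2′ but not 2.

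Assumption 2′ involves the superpopulation as well as the design, so it matters for which superpopulations it is required. Let $\mathcal C_N$ be the class of designs that satisfy it under every $F_\eta$. Tilting by stratum indicators does not change the law of $W$ given $D$. So if $t$ consists of those indicators alone, $\mathcal C_N$ is the class of designs satisfying 2′ under $F^0$.

**Lemma 2.2.** *A design belongs to $\mathcal C_N$ if and only if $(O,\tau)$ has its nominal law under $F^0$.*

## 3. The joint distribution of the survey and the census

We first consider contingency tables. Let $B_1,\dots,B_J$ be a partition of the record space into cells on which $t$ is constant, with $q_j=F^0(B_j)>0$. Let $\pi_{(j)}$ be the value of $\pi$ on $B_j$. The survey table $k$ and the census table $K$ count the sampled units and the population units in each cell. Note that $\tau$ is a function of $K$. Put
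$$\delta_N=2\sum_{j=1}^J\exp\{-Nq_j^2(1-\pi_{(j)})^2/2\}.$$

Under a design in $\mathcal C_N$, both $(k,\tau)$ and $K$ have their nominal laws. Up to an exponentially small error, there is no other restriction.

**Theorem 3.1.** *Let $\lambda$ be any law for a pair of tables $(k,K)$, where $K$ has total $N$. Suppose that under $\lambda$ the laws of $(k,\tau)$ and of $K$ are within total variation distance $\epsilon$ of their nominal laws. Then there is a design in $\mathcal C_N$ under which the law of $(k,K)$ is within $2(\epsilon+\delta_N)$ of $\lambda$. The design is invariant under relabelling of the units.*

The design satisfies Assumption 2′ exactly. Only the match to $\lambda$ is approximate.

For general square integrable functions, define the survey and census errors
$$\mathbb S_N\phi=N^{-1/2}\sum_{i\in\mathcal P}\Big\{\frac{I_i\phi(W_i)}{\pi_i}-E\phi\Big\},\qquad \mathbb G_N\phi=N^{-1/2}\sum_{i\in\mathcal P}\{\phi(W_i)-E\phi\}.$$
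Fix two vectors $\phi,\chi$ of such functions. We remove from each error its part along the sufficient statistics and put
$$\xi_N=\mathbb S_N\phi-\mathbb G_N\Pi\phi,\qquad \zeta_N=\mathbb G_N(\chi-\Pi\chi),\qquad \omega_N=\mathbb G_Nt .$$
Let
$$\Sigma_\xi=E(\phi\phi^T/\pi)-E\{\Pi\phi(\Pi\phi)^T\},\qquad \Sigma_\zeta=\operatorname{Var}(\chi-\Pi\chi).$$

**Theorem 3.2.** *A random vector $(\xi,\zeta,\omega)$ is the limit in law of $(\xi_N,\zeta_N,\omega_N)$ under some sequence of designs in $\mathcal C_N$ if and only if*

1. *$\xi\sim N(0,\Sigma_\xi)$, $\zeta\sim N(0,\Sigma_\zeta)$ and $\omega\sim N(0,\operatorname{Var}t)$, and*
2. *$\xi$ is independent of $\omega$, and $\zeta$ is independent of $\omega$.*

*Every subsequential limit also satisfies 1 and 2.*

In particular, $\xi$ and $\zeta$ can be coupled in any way, normal or not. Integrality of $t$ cannot simply be dropped. With one stratum, three categories and a sufficient statistic taking the values $0,1,\sqrt2$, the total $\tau$ determines the census table. The proof of Lemma 2.2 then shows that every limit is nominal.

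## 4. Asymptotic properties of the CE estimator

Let $\nu=E(\pi\mid V)$ be the conditional visibility, which we take as known. The parameter $\theta_0$ solves $E\psi_\theta(V)=0$. The population level information is expressed through
$$h(V,\gamma)=g(V)-M(V)\gamma,$$
which covers both means and rates within domains. Let $\gamma_0$ solve $Eh(V,\gamma)=0$. The census reports the solution $\gamma_N$ of $\sum_{i\in\mathcal P}h(V_i,\gamma)=0$. The two-step CE estimator $\hat\theta_{CE}$ and its Lagrange multiplier $\hat\kappa$ solve
$$\sum_{i\in\mathcal S}\frac{\big(\psi_\theta(V_i),\,h(V_i,\gamma_N)\big)}{\nu_i+\kappa^Th(V_i,\gamma_N)}=0.\tag{4.1}$$
Write $h=h(V,\gamma_0)$. We make the following assumptions.

**A.1.** The functions $g$ and $M$ are bounded. Near $\theta_0$, the function $\psi_\theta$ and its first two derivatives in $\theta$ are uniformly bounded.

**A.2.** The square matrices $EM$, $\Delta=E(\partial\psi_{\theta_0}/\partial\theta^T)$ and $\mathbb H=E(hh^T/\nu)$ are nonsingular.

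Fix a contrast $\ell^T\theta$. We split its influence function $\varphi=-\ell^T\Delta^{-1}\psi_{\theta_0}$ into a fitted part and a residual,
$$m=h^T\mathbb H^{-1}E(h\varphi/\nu),\qquad e=\varphi-m .$$
With $\tilde e=\pi e/\nu$, define nonnegative numbers $\sigma_0,\sigma_1,\sigma_2$ by
$$\sigma_0^2=\|\Pi(\tilde e+m)\|^2,\qquad \sigma_1^2=E(e^2/\nu)-\|\Pi\tilde e\|^2,\qquad \sigma_2^2=\|m-\Pi m\|^2 .$$

**Theorem 4.1.** *Assume A.1 and A.2. Under any sequence of designs in $\mathcal C_N$, with probability tending to one (4.1) has a root satisfying*
$$\sqrt N\,\ell^T(\hat\theta_{CE}-\theta_0)=\mathbb S_N\tilde e+\mathbb G_Nm+o_P(1).\tag{4.2}$$
*Let $v_\pm=\sigma_0^2+(\sigma_1\pm\sigma_2)^2$. Then:*

1. *Every subsequential limit law of (4.2) has mean zero and variance in $[v_-,v_+]$.*
2. *For each $v\in[v_-,v_+]$, some sequence of designs in $\mathcal C_N$ gives the limit $N(0,v)$.*
3. *If $e\ne0$, then all such sequences give the nominal limit if and only if $m\in T$. Otherwise non-normal limits also occur.*

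### 4.1. The case of equal selection probabilities

Suppose that there is one stratum, so that $\pi=\nu=f$, and let $n=|\mathcal S|$.

**Corollary 4.2.**

1. *Let $y(W)$ have variance $\sigma^2\in(0,\infty)$ and put $a=\|y-\Pi y\|^2/\sigma^2$. Over designs in $\mathcal C_N$, the asymptotic variances of $\sqrt n(\bar y_{\mathcal S}-\bar y_{\mathcal P})/\sigma$ fill the interval with endpoints*
$$\big(\sqrt{1-f+fa}\pm\sqrt{fa}\big)^2 .$$
2. *Suppose that $T$ contains only the constants, and let $R=\|m\|/\|\varphi\|$. Then*
$$v_\pm=\frac{\|\varphi\|^2}{f}\big(\sqrt{1-R^2}\pm R\sqrt f\big)^2 .$$
*The value $v_+$ exceeds the variance $\|\varphi\|^2/f$ of the unconstrained estimator if and only if $0<R<2\sqrt f/(1+f)$.*

By part 1, the correction $1-f$ is guaranteed exactly for the variables in $T$. If 2′ is assumed only at $F^0$, then $a=1$ and the endpoints are $(1\pm\sqrt f)^2$. At $f=0.1$, the upper endpoint reduces the coverage of the usual 95% interval to 84%.

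By part 2, an error-free census can make the estimator worse. Moreover, the cost of treating $\gamma_N$ as exact can be of order $\sqrt f$, whereas under Assumption 2 it is of order $f$. Take $f=0.01$ and $R^2=0.9$. The true standard error exceeds the one computed for an exact $\gamma$ by 4.4% under Assumption 2, and by up to 30% under Assumption 2′.

## 5. A minimax estimator

We now ask how the census should be used if 2′ is assumed only at the unknown true distribution. Let $\mathcal C_N(F)$ be the class of designs satisfying 2′ under $F$. In this section $V=W$ and $t$ consists of the stratum indicators. The analyst observes $O$ and the census counts $\Gamma=\sum_{i\in\mathcal P}g(W_i)$. The vector $g$ is bounded and integer valued, and it includes the stratum indicators. The target is $E_F\varphi$, where $\varphi$ takes finitely many values and is not in the span of $g$.

Put $\varphi_0=E(\varphi\mid D)$ and $\varphi_1=\varphi-\varphi_0$. Let $P$ be the orthogonal projection onto the span $G$ of the components of $g-E(g\mid D)$. Define
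$$\rho=\min_{m\in G}\big\{\|(\varphi_1-m)/\sqrt\pi\|+\|m\|\big\},\qquad v^*=\operatorname{Var}\varphi_0+\rho^2 .\tag{5.1}$$
With $m^*$ a minimizer and $e^*=\varphi_1-m^*$, let
$$\hat\mu^*=\frac1N\sum_{i\in\mathcal P}(\varphi_0+m^*)(W_i)+\frac1N\sum_{i\in\mathcal S}\frac{e^*(W_i)}{\pi_i}.\tag{5.2}$$
The first sum is a linear function of $\Gamma$. For any estimator $\hat\mu=\hat\mu(O,\Gamma)$, define the local maximal risk
$$\mathcal R_{N,C}(\hat\mu)=\sup_{|dF/dF^0-1|\le C/\sqrt N}\ \ \sup_{\mathcal C_N(F)}\ N\,E_F(\hat\mu-E_F\varphi)^2 .$$

**Theorem 5.1.** *Every sequence of estimators satisfies $\sup_C\liminf_N\mathcal R_{N,C}(\hat\mu)\ge v^*$. The estimator (5.2) satisfies $\limsup_N\mathcal R_{N,C}(\hat\mu^*)\le v^*$ for every $C$. The bound is smaller than the bound with only the stratum sizes known if and only if*
$$\|P(\varphi_1/\pi)\|>\|\varphi_1/\sqrt\pi\| .$$

The coefficients of $g$ in (5.2) depend on $F^0$. Replacing them by consistent estimates changes $\hat\mu^*$ by $o_P(N^{-1/2})$, because they multiply $N^{-1}\{\Gamma-\sum_{\mathcal S}g(W_i)/\pi_i\}=O_P(N^{-1/2})$. Minimizing a sum of standard deviations, as in (5.1), is the principle used by Cocci and Plagborg-Møller (2021). The main content of the theorem is the lower bound.

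**Corollary 5.2.** *Suppose that there is one stratum and $\pi=f$. Let $\sigma^2=\operatorname{Var}\varphi$, and let $R$ be the multiple correlation of $\varphi$ with $g$. Then*
$$\frac{fv^*}{\sigma^2}=\begin{cases}1,&R^2\le f,\\[2pt] \big\{\sqrt{(1-R^2)(1-f)}+R\sqrt f\big\}^2,&R^2>f.\end{cases}$$

So when $R^2\le f$, no use of the census improves on the sample mean in the worst case.

## 6. Recovering the unsampled units

Suppose that there is one stratum, that $\pi=f$, and that $W$ takes the values $1,\dots,J$ with positive probabilities $q_j$. Let $t$ consist of all the category indicators. Then $\tau=K$, and a design in $\mathcal C_N$ satisfies 2′ under every distribution on the categories. By Lemma 2.2, the survey and the census table have exactly their nominal joint law. Even so, they may determine all the unsampled values.

Let $\mathsf H=-\sum_j q_j\log q_j$ and $\mathsf h(f)=-f\log f-(1-f)\log(1-f)$.

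**Theorem 6.1.** *There are designs in $\mathcal C_N$ and functions $\hat W_N(O,K)$, neither depending on $q$, such that*
$$\Pr(\hat W_N=W_{\mathcal P})\to1\quad\text{whenever}\quad\mathsf h(f)>(1-f)\mathsf H .$$
*If $\mathsf h(f)<(1-f)\mathsf H$, this probability tends to zero for all designs in $\mathcal C_N$ and all functions $\hat W_N$.*

For a binary variable, a sampling fraction of 23% always suffices. The idea of letting the choice of displayed items encode the hidden ones is that of Cheney's card trick (Kleber, 2002). Entropy conditions for constrained codings between i.i.d. processes appear in Quas and Soo (2016). Couplings with exact marginals are used for steganography by Schroeder de Witt et al. (2023).

## 7. Application to demographic hazard modeling

CHR fit a logistic regression of a first birth indicator $Y$ on a vector $A$, which contains an intercept, age indicators, other indicators, and marital duration and its square. Their constraints are the registered age-specific birth probabilities, so that $h_x=1\{\text{age}=x\}(Y-\gamma_x)$. We idealize their design as in Section 2, and take duration to be bounded and recorded in whole units.

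Let $\theta$ and the distribution of $A$ vary freely, holding fixed the law of the other variables given $(A,Y)$. After adjoining the stratum indicators, which does not affect $\mathcal C_N$, this is model (2.1) with
$$T=\operatorname{span}\big\{1\{A=a\},\ YA,\ 1\{D=d\}\big\}.$$
Because the age indicators are regressors, $\gamma_N$ is a function of $\tau$. Suppose that 2′ holds throughout the model. Lemma 2.2 then shows that $\hat\theta_{CE}$ has exactly its nominal distribution for every $N$, even if $\nu$ is estimated from the survey. For this analysis, Assumption 2 can be weakened at no cost.

Now add the registered birth probability for a further group $B$ defined by $A$, such as one age by race cell, whose indicator is not a linear combination of the regressors. Suppose that both outcomes are possible at each value of $(A,D)$. The new constraint $1_B(A)(Y-\gamma_B)$ is not in $T$, since the difference between $Y=1$ and $Y=0$ is linear in $A$ for every member of $T$. Consider a contrast with $e\ne0$ whose fitted part $m$ involves this constraint. By Theorem 4.1, Assumption 2′ no longer determines its asymptotic variance.

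## 8. Discussion

Assumption 2′ fixes the law of the survey data, so it suffices whenever the population level information is a known superpopulation constant. The results of CHR, which treat that case, are unaffected. When the information comes from a census, the joint law is forced only along the sufficient statistics of the model over which the assumption holds.

The designs that attain our bounds are constructed for the purpose. They show what the assumption guarantees, and we do not suggest that field surveys behave like them.

Lemmas 2.1 and 2.2 hold, with the same proofs, for any ignorable nominal design. Our constructions use finitely many strata, symmetry within strata and integer sufficient statistics. We have not determined the attainable laws for clustered designs or for continuous sufficient statistics.

## Appendix A. Proofs

**Proof of Lemma 2.1.** Let $p_0(s\mid D_{\mathcal P})$ be the nominal probability of the sample $s$. The law of $O$ is nominal if and only if
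$$\Pr(\mathcal S=s\mid D_{\mathcal P},W_s)=p_0(s\mid D_{\mathcal P})\quad\text{for all }s.\tag{A.1}$$
Under 2′, the tower property gives $\Pr(S\subseteq\mathcal S\mid D_{\mathcal P},W_s)=\pi_S$ for every $S\supseteq s$. Taking conditional expectations in
$$1\{\mathcal S=s\}=\sum_{S\supseteq s}(-1)^{|S\setminus s|}1\{S\subseteq\mathcal S\}$$
gives (A.1). Conversely, (A.1) and the tower property give $\Pr(\mathcal S=s\mid D_{\mathcal P},W_S)=p_0(s\mid D_{\mathcal P})$ for every $s\supseteq S$. Summing over these $s$ gives 2′. ∎

**Proof of Lemma 2.2.** The design does not depend on $\eta$. Hence for bounded $b$,
$$E_{F_\eta}b(O)=(Ee^{\eta^Tt})^{-N}\sum_x e^{\eta^Tx}\,E[b(O)1\{\tau=x\}].$$
The finitely many functions $\eta\mapsto e^{\eta^Tx}$ are linearly independent on any open set. So the left side has its nominal value for all $\eta$ and $b$ if and only if every $E[b(O)1\{\tau=x\}]$ does. Now apply Lemma 2.1. ∎

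**Proof of Theorem 3.1.** *Step 1: from tables to designs.* Let $\mu$ be the nominal law of $(k,K)$. Suppose that $\mu^*$ is supported on $\{k\le K\}$, and gives $(k,\tau)$ and $K$ the same laws as $\mu$ does. Define a design as follows. Given the population, draw $k$ from $\mu^*(\cdot\mid K)$, and take a simple random sample of $k_j$ units from each cell $B_j$. Then $(k,K)\sim\mu^*$. The choice $\mu^*=\mu$ gives the nominal design.

Given $(k,K)$, the array of pairs (cell of unit $i$, $I_i$) is uniform over all arrays with these counts. Given the array, the records are independent with laws $F^0(\cdot\mid B_j)$. Now replace the cell of each unsampled unit by its stratum. The resulting array is uniform over all arrays with a composition determined by $k$ and the stratum sizes, and the stratum sizes are part of $\tau$.

Hence the law of $O$ given $(k,K)$ depends only on $(k,\tau)$, and it does not depend on $\mu^*$. It follows that $(O,\tau)$ has its nominal law. By Lemma 2.2 the design is in $\mathcal C_N$.

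*Step 2: construction of $\mu^*$.* Put $c_j=Nq_j(1+\pi_{(j)})/2$, and let $\mu_0$ be the restriction of $\mu$ to $\{k\le c\le K\}$. Under $\mu$, the counts $k_j$ and $K_j$ are binomial on $N$ trials with probabilities $q_j\pi_{(j)}$ and $q_j$. By Hoeffding's inequality, $\mu_0$ has mass at least $1-\delta_N$.

Let $\alpha$ and $\beta$ be the marginals of $\mu_0$ on $(k,\tau)$ and on $K$. Let $\lambda_1$ and $\lambda_2$ be the corresponding marginals of $\lambda$. On the support of $\lambda$ define
$$\lambda'(k,K)=\lambda(k,K)\min\Big\{1,\frac{\alpha(k,\tau)}{\lambda_1(k,\tau)},\frac{\beta(K)}{\lambda_2(K)}\Big\}.$$
Its marginals satisfy $\lambda_1'\le\alpha$ and $\lambda_2'\le\beta$. The mass removed from $\lambda$ is at most
$$\sum(\lambda_1-\alpha)_++\sum(\lambda_2-\beta)_+\le2(\epsilon+\delta_N).$$

The nonnegative measures $\alpha-\lambda_1'$ and $\beta-\lambda_2'$ have the same $\tau$-marginal. Let $\lambda''$ couple them independently given $\tau$. Then $\lambda'+\lambda''$ has marginals $\alpha$ and $\beta$, so it is supported on $\{k\le c\le K\}$. Therefore
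$$\mu^*=\lambda'+\lambda''+(\mu-\mu_0)$$
meets the requirements of Step 1. Both $\mu^*$ and $\lambda$ dominate $\lambda'$, which gives the bound on their distance. ∎

The next proofs use a conditional central limit theorem of a kind familiar for log-linear models (Haberman, 1974). Let $d_0$ be the Wasserstein distance for the cost $\min(|x-y|,1)$. It metrizes weak convergence.

**Lemma A.1.** *Suppose that $\phi$ and $\chi$ are constant on the cells. Under the nominal design,*
$$E\,d_0\{\mathcal L(\xi_N\mid\tau),N(0,\Sigma_\xi)\}\to0,\qquad E\,d_0\{\mathcal L(\zeta_N\mid\tau),N(0,\Sigma_\zeta)\}\to0 .$$

*Proof.* A subscript $j$ on a function denotes its value on $B_j$. Give $\mathbb R^J$ the inner product $\langle x,y\rangle=\sum_j x_jy_j/q_j$, and let $L=\{y:\sum_jy_jt_j=0\}$. Write
$$x=(K-Nq)/\sqrt N=x'+x'',\qquad x'\in L,\quad x''\perp L .$$
Then $x''$ is a function of $\tau$. Given $\tau$, the table $K$ ranges over the nonnegative points of a coset of $\mathbb Z^J\cap L$. This lattice spans $L$ because $t$ is integer valued.

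By Stirling's formula, uniformly for $|x'|,|x''|\le C$, the probability of a table is a constant depending on $N$ times
$$\{1+o(1)\}\exp(-|x'|^2/2-|x''|^2/2).$$
Passing to Riemann sums, the law of $x'$ given $\tau$ and $|x'|\le C$ converges to the standard normal law on $L$ conditioned on that ball. The convergence is uniform over $\tau$ with $|x''|\le C$. Since $E|x|^2=J-1$, we may let $C\to\infty$. Thus the expected distance from $\mathcal L(x'\mid\tau)$ to the standard normal law on $L$ tends to zero.

For scalar $\chi$, the vector with entries $y_j=q_j(\chi-\Pi\chi)_j$ lies in $L$. Moreover $\zeta_N=\langle x',y\rangle$ and $|y|=\|\chi-\Pi\chi\|$. Applying this representation to each component proves the claim for $\zeta_N$.

Finally,
$$\xi_N=\mathbb G_N(\phi-\Pi\phi)+N^{-1/2}\sum_j(k_j/\pi_{(j)}-K_j)\phi_j .$$
Given $K$, the $k_j$ are independent binomials. So the second term is conditionally asymptotically normal with covariance $E\{(1/\pi-1)\phi\phi^T\}$, uniformly for bounded $x$. Adding $\operatorname{Var}(\phi-\Pi\phi)$ gives $\Sigma_\xi$. ∎

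**Proof of Theorem 3.2.** *Necessity.* By Lemma 2.2, the pair $(\xi_N,\omega_N)$ has its nominal law. The pair $(\zeta_N,\omega_N)$ does not involve the design. Under the nominal design, each pair is a normalized i.i.d. sum with uncorrelated components and the stated covariances. The central limit theorem gives 1 and 2.

*Sufficiency for simple functions.* Let $(\xi,\zeta,\omega)$ satisfy 1 and 2, and choose cells on which $t,\phi,\chi$ are constant. For each $N$ we build a pair of tables, using fresh randomness at each stage.

First draw $\tau$ given $\omega$, so that $\tau$ has its correct law and $\omega_N-\omega\to0$ in probability. By 2, each of $\xi$ and $\zeta$ is independent of $\tau$.

Next, $\xi_N$ is a function of $(k,\tau)$. Draw $k$ given $(\tau,\xi)$, so that it has its nominal law given $\tau$ and, given $\tau$, the pair $(\xi_N,\xi)$ is optimally coupled for $d_0$. In the same way, draw $K$ given $(\tau,\zeta)$.

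Then $(k,\tau)$ and $K$ have their nominal laws, and $\tau$ is the total computed from $K$. By Lemma A.1, $\xi_N-\xi\to0$ and $\zeta_N-\zeta\to0$ in probability. Theorem 3.1 with $\epsilon=0$ supplies the designs.

*The general case.* Take simple functions $\phi^l\to\phi$ and $\chi^l\to\chi$ in $L^2$. The associated covariance matrices converge. From $\xi$ and independent noise we can therefore construct $\xi^l\sim N(0,\Sigma_\xi^l)$ with $\xi^l\to\xi$ in probability, and likewise $\zeta^l$ from $\zeta$. Each triple $(\xi^l,\zeta^l,\omega)$ satisfies 1 and 2 for $\phi^l,\chi^l$, so it is attainable. By Lemma 2.2, under every design in $\mathcal C_N$,
$$E|\xi_N-\xi_N^l|^2\le E(|\phi-\phi^l|^2/\pi),\qquad E|\zeta_N-\zeta_N^l|^2\le E|\chi-\chi^l|^2 .$$
Letting $l$ increase slowly enough with $N$ completes the proof. ∎

**Proof of Theorem 4.1.** Let $\Psi_N(\theta,\kappa,\gamma)$ be the left side of (4.1) divided by $N$, with $\gamma$ in place of $\gamma_N$. By Lemma 2.1 it is an average of i.i.d. terms. Since $\nu\ge\min_d\pi(d)>0$, its second derivatives are bounded near $(\theta_0,0,\gamma_0)$. At that point $\Psi_N=O_P(N^{-1/2})$, and its Jacobian converges in probability to
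$$\begin{pmatrix}\Delta&-E(\psi_{\theta_0}h^T/\nu)&0\\0&-\mathbb H&-EM\end{pmatrix}.$$
Also $\sqrt N(EM)(\gamma_N-\gamma_0)=\mathbb G_Nh+o_P(1)$. None of these facts involves the dependence between the sample and the census.

The inverse function theorem gives a root within $O_P(N^{-1/2})$ of $(\theta_0,0)$, and Taylor expansion gives
$$\sqrt N\,\mathbb H\hat\kappa=\mathbb S_N(\pi h/\nu)-\mathbb G_Nh+o_P(1),$$
$$\sqrt N\,\Delta(\hat\theta_{CE}-\theta_0)=-\mathbb S_N(\pi\psi_{\theta_0}/\nu)+E(\psi_{\theta_0}h^T/\nu)\sqrt N\hat\kappa+o_P(1).$$
Eliminating $\hat\kappa$ yields (4.2).

Apply Theorem 3.2 with $\phi=\tilde e$ and $\chi=m$. Both have mean zero, and $E(\tilde e^2/\pi)=E(e^2/\nu)$. The leading term of (4.2) equals
$$\mathbb G_N\Pi(\tilde e+m)+\xi_N+\zeta_N ,$$
and the first summand is linear in $\omega_N$. Every limit therefore has mean zero and variance $\sigma_0^2+\sigma_1^2+\sigma_2^2+2\operatorname{Cov}(\xi,\zeta)$. The Cauchy–Schwarz inequality proves 1. Taking $(\xi,\zeta)$ bivariate normal with any correlation, and independent of $\omega$, proves 2.

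If $m\in T$, then $\zeta_N=0$ and the limit is nominal. Suppose that $m\notin T$ and $e\neq0$. Then $\sigma_2>0$ and $\sigma_1^2\ge E\{(1/\pi-1)\tilde e^2\}>0$, so $v_-<v_+$. Mixing the two extreme couplings gives a mixture of $N(0,v_-)$ and $N(0,v_+)$, which is not normal. ∎

**Proof of Corollary 4.2.** For part 1, take $\phi=\chi=y-Ey$. Then
$$\sqrt n(\bar y_{\mathcal S}-\bar y_{\mathcal P})=\sqrt f(\xi_N-\zeta_N)+o_P(1),$$
with $f\Sigma_\xi=(1-f+fa)\sigma^2$ and $f\Sigma_\zeta=fa\sigma^2$. Apply Theorem 3.2.

For part 2, we have $\sigma_0=0$, $\sigma_1^2=(1-R^2)\|\varphi\|^2/f$ and $\sigma_2=R\|\varphi\|$. The last assertion follows by squaring $\sqrt{1-R^2}>1-R\sqrt f$. ∎

**Proof of Theorem 5.1.** We may assume that $E\varphi=0$.

*Step 1: attainment.* Under $F$ and a design in $\mathcal C_N(F)$, each sum in (5.2) has its nominal law given $D_{\mathcal P}$. So the conditional mean of $\hat\mu^*$ is $N^{-1}\sum_iE_F(\varphi\mid D_i)$, and $\hat\mu^*$ is unbiased. Minkowski's inequality, applied to the two conditionally centred sums, gives
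$$N\operatorname{Var}_F\hat\mu^*\le\operatorname{Var}_FE_F(\varphi\mid D)+\big[\{E_F(e^{*2}/\pi)\}^{1/2}+\{E_Fm^{*2}\}^{1/2}\big]^2 .$$
The right side tends to $v^*$ uniformly over the neighbourhood.

*Step 2: a least favourable direction.* Since $\varphi_1\notin G$, we have $e^*\ne0$. Put
$$u_1=\frac{\rho\,e^*}{\pi\,\|e^*/\sqrt\pi\|},\qquad u=\varphi_0+u_1 .$$
Then $E(u_1\mid D)=0$ and $E(\pi u_1^2)=\rho^2$. The first order condition for the convex problem (5.1) says that $Pu_1/\rho$ is a subgradient of the norm at $m^*$. That is,
$$s:=\|Pu_1\|\le\rho,\qquad E(u_1m^*)=\rho\|m^*\| .$$
As $E(u_1e^*)=\rho\|e^*/\sqrt\pi\|$, we obtain $E(u\varphi)=v^*$. The same condition shows that $m=0$ is a minimizer if and only if $\|P(\varphi_1/\pi)\|\le\|\varphi_1/\sqrt\pi\|$. This proves the last assertion of the theorem.

For $a\in\mathbb R$ and large $N$, let $dF_a=(1+au/\sqrt N)\,dF^0$. Take the level sets of $(g,\varphi)$ as cells. The likelihood ratios of the population and of $O$ are
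$$\Lambda_a=\prod_i\Big\{1+\frac{a\,u(W_i)}{\sqrt N}\Big\},\qquad L_a=\prod_i\Big[1+\frac{a\{\varphi_0(D_i)+I_iu_1(W_i)\}}{\sqrt N}\Big].$$
The second is a function of $(k,\tau)$. The Fisher information per unit in $O$ is $\|\varphi_0\|^2+E(\pi u_1^2)=v^*$.

*Step 3: the census can be simulated from the survey.* Let $Z_2\sim N(0,s^2)$ and $Z_1-Z_2\sim N(0,\rho^2-s^2)$ be independent of each other and of $\tau$. As in the proof of Theorem 3.2, draw $k$ given $(\tau,Z_1)$ and $K$ given $(\tau,Z_2)$. Do so with the nominal marginals under $F^0$, and so that
$$\mathbb S_N(\pi u_1)-Z_1\to0,\qquad \mathbb G_NPu_1-Z_2\to0$$
in probability. Then $Z_1-Z_2$ is independent of $\Gamma$. Let $Q$ be the conditional law of $\Gamma$ given $(k,\tau)$ in this construction. It does not depend on $a$.

Suppose that $(k,\tau)$ is drawn from its nominal law under $F_a$, and then $\tilde\Gamma$ is drawn from $Q$. With respect to the $F^0$-law of $\Gamma$, the law of $\tilde\Gamma$ has density $E(L_a\mid\Gamma)$, computed in the above construction. The true $F_a$-law of $\Gamma$ has density $E(\Lambda_a\mid\Gamma)$. We show that these densities differ by $o(1)$ in $L^1$.

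The projection of $u$ onto the span of $g$ is $\bar u=\varphi_0+Pu_1$. Put
$$U_a=\exp(a\,\mathbb G_N\bar u-a^2\|\bar u\|^2/2),$$
which is a function of $\Gamma$. Apply Lemma A.1 with $g$ in place of $t$. On an extension of the population's probability space, it gives $Z_3\sim N(0,\|u-\bar u\|^2)$, independent of $\Gamma$, with $\mathbb G_N(u-\bar u)-Z_3\to0$ in probability. Expanding the logarithms of the likelihood ratios gives
$$L_a=U_a\exp\{a(Z_1-Z_2)-a^2(\rho^2-s^2)/2\}+o_P(1),$$
$$\Lambda_a=U_a\exp\{aZ_3-a^2\|u-\bar u\|^2/2\}+o_P(1).$$
The scores are bounded, so the likelihood ratios and the leading terms have bounded second moments. The remainders therefore tend to zero in $L^1$. Conditioning on $\Gamma$ shows that both densities equal $U_a+o(1)$ in $L^1$.

*Step 4: the lower bound.* Given $\tilde\Gamma$, draw $K$ from its $F_a$-law conditional on $\Gamma=\tilde\Gamma$. In the resulting law of $(k,K)$, the marginal of $(k,\tau)$ is nominal under $F_a$, and the marginal of $K$ is within $o(1)$ of nominal. Apply Theorem 3.1 with $F_a$ in place of $F^0$. By Step 1 of its proof, we obtain a design in $\mathcal C_N(F_a)$ under which the law of $(O,\Gamma)$ is within $o(1)$ in total variation of the law of $(O,\tilde\Gamma)$.

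Hence, for a bounded loss, the risk of $\hat\mu(O,\Gamma)$ under this design differs by $o(1)$ from that of $\hat\mu(O,\tilde\Gamma)$. The latter is a randomized estimator based on $O$ alone, and it is the same estimator for all $a$.

The observations making up $O$ are i.i.d., and their model is differentiable in quadratic mean with information $v^*$. The target has derivative $E(u\varphi)=v^*$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) therefore gives, for every $b>0$,
$$\sup_{\mathcal A\text{ finite}}\liminf_N\max_{a\in\mathcal A}E_{F_a}\min\big[N\{\hat\mu(O,\tilde\Gamma)-E_{F_a}\varphi\}^2,\,b\big]\ \ge\ E\min(v^*Z^2,b),$$
where $Z$ is standard normal. Letting $b\to\infty$ completes the proof. ∎

**Proof of Corollary 5.2.** The minimizer is a multiple of $P\varphi_1$, with norm $\sigma(R-x)$ for some $x\in[0,R]$. Hence
$$\frac{\sqrt f\rho}{\sigma}=\min_{0\le x\le R}\big\{\sqrt{1-R^2+x^2}+\sqrt f(R-x)\big\}.$$
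The stationary point is $x=\{f(1-R^2)/(1-f)\}^{1/2}$. It is smaller than $R$ if and only if $R^2>f$. Substituting this value, or $x=R$ otherwise, gives the result. ∎

**Proof of Theorem 6.1.** Let $\mathcal W_K$ be the set of populations with table $K$. Let $\mathcal O_k$ be the set of labelled samples with table $k$. If $K/N\to q$ and $k/N\to fq$, Stirling's formula gives
$$\frac1N\log|\mathcal W_K|\to\mathsf H,\qquad \frac1N\log|\mathcal O_k|\to\mathsf h(f)+f\mathsf H.\tag{A.2}$$

For $k\le K$, consider the couplings of the uniform laws on $\mathcal O_k$ and $\mathcal W_K$ that charge only pairs $(o,w)$ in which $o$ is a sample from $w$. They form a polytope, which is nonempty because it contains the nominal law given $(k,K)$. Choose a vertex $c_{k,K}$. The polytope is defined by nonnegativity and $|\mathcal O_k|+|\mathcal W_K|$ equations, so the vertex charges at most that many pairs. Every $o$ occurs in at least one charged pair. Thus at most $|\mathcal W_K|$ samples occur in more than one.

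Given a population $w$ with table $K$, draw independent $k_j\sim\operatorname{Bin}(K_j,f)$, and then draw $o$ from $c_{k,K}(\cdot\mid w)$. This design does not involve $q$. Given $(k,K)$, the population is uniform on $\mathcal W_K$, so $o$ is uniform on $\mathcal O_k$. Hence $(O,K)$ has its nominal law, and the design is in $\mathcal C_N$.

Let $\hat W_N$ be any population paired with $o$ by $c_{k,K}$. Given $(k,K)$, the probability of error is at most $|\mathcal W_K|/|\mathcal O_k|$. By (A.2) and the law of large numbers, this tends to zero in probability when $\mathsf h(f)>(1-f)\mathsf H$.

For the converse, take any design in $\mathcal C_N$. With probability tending to one, $k/N$ and $K/N$ are within $N^{-1/3}$ of $fq$ and $q$. For each such $K$, the function $\hat W_N$ takes at most $\sum_k|\mathcal O_k|$ values on such samples, where the sum has at most $(N+1)^J$ terms. Given $K$, the population is uniform on $\mathcal W_K$. By (A.2), the probability of success is at most
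$$o(1)+\exp\big[N\{\mathsf h(f)-(1-f)\mathsf H+o(1)\}\big],$$
which tends to zero when $\mathsf h(f)<(1-f)\mathsf H$. ∎
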